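# A Counting Proof of the Generalization Bound for Voronoi Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Krishna, Thathachar, and Ramakrishnan bounded the excess misclassification probability of a nearest neighbor classifier whose $K$ centers and labels minimize the training error. We give a short, self-contained proof of their theorem. The $k$th power of an error probability is the chance that $k$ further samples are all misclassified, and a single count of $k$-element subsets controls this chance. Markov's inequality is then the only probabilistic inequality needed. The proof covers every distribution, every number of classes, and every minimizer. It has explicit constants and saves a factor $K\ln K$ in the main complexity term. The original proof treats a rectangular grid with $K$ cells as a Voronoi partition with $K$ centers. We show that the theorem is false without this premise, and that the premise can be dropped if the centers are weighted or their number is increased.**

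***Index Terms*—Nearest neighbor rules, pattern recognition, statistical learning theory.**

## I. Introduction

A Voronoi network (Vnet) stores $K$ labeled centers in $\mathbb R^d$ and gives each feature vector the label of the nearest one. The main theorem of Krishna, Thathachar, and Ramakrishnan [1, Theorem IV.8] compares the Bayes rule with the Vnet that makes the fewest mistakes on $m$ training samples. Their bound is the sum of an approximation term and an estimation term. Nearly all the work lies in the second.

### A. Earlier Proofs

The argument of [1] passes through the Vapnik–Chervonenkis (VC) dimension of polyhedra, pseudodimension, covering numbers, and a uniform convergence theorem. The simplest route known to us is that of Devroye, Györfi, and Lugosi [2, Ch. 19], who treat two classes (see also [3]). They bound the number of patterns of a Vnet through those of its bisecting hyperplanes and apply the VC inequality [4]. Inaba, Katoh, and Imai [5] count Voronoi partitions in parameter space instead, and Anthony [6] does so for nearest neighbor classifiers using Warren's theorem. These counts have exponent $O(dK)$, so the improved order obtained below also follows from known results.

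All these routes rest on a uniform convergence theorem. Its usual proof replaces the true error by the error on a second sample, mixes the two samples, and applies an exponential estimate for random signs or for sampling without replacement. A compact version uses Jensen's inequality for the first step, as in [7]. Catoni [8] and Leboeuf *et al.* [9] sharpen the argument by varying the size of the second sample. Csikós and Mustafa [10] present a proof for finite set systems that replaces the second sample by repeated use of Chernoff's bound.

### B. The Present Proof

We replace this chain of steps by the inequality

$$E\left[\left(\frac{\text{true error}}{\text{training error}+k/m}\right)^{k}\right]\le M, \tag{1}$$

where $M$ bounds the number of error patterns on $m+k$ samples. It follows from one double count, and it yields the estimation bound without any concentration inequality.

We are not aware of an earlier statement of (1), but its ingredients have precedents. Averaging over the splits of an enlarged sample is due to Vapnik and Chervonenkis [4]. Campi and Garatti [11] compute moments of a feasibility probability by adding samples and counting subsets. Counting subsets that consist entirely of successes underlies some proofs of Chernoff's bound, surveyed in [12]. Our bound on $M$ is the familiar support vector argument, used for multiclass sample compression in [13]. None of these results is assumed below.

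Sections II and III give the model and the statement to be proved. Section IV contains the whole proof, and Section V notes its consequences. Section VI deals with grids that are not Voronoi partitions. Sections VII and VIII compare the proofs and summarize.

## II. Voronoi Networks

Let $X\subseteq\mathbb R^d$ be the feature space and $Y$ a set of $N\ge2$ labels. Given affine functions $s_1,\dots,s_K$ on $\mathbb R^d$, called *scores*, and labels $a_1,\dots,a_K\in Y$, define

$$v(x)=a_{i(x)},\qquad i(x)=\text{the least } i \text{ that minimizes } s_i(x). \tag{2}$$

We call $i(x)$ the *cell* of $x$ and write $\mathcal W_K$ for the class of all these maps.

A Vnet with centers $c_1,\dots,c_K\in X$ is the case $s_i(x)=\|x-c_i\|^2-\|x\|^2$, which is affine in $x$. The Vnets therefore form a subclass $\mathcal V_K\subseteq\mathcal W_K$. A general member of $\mathcal W_K$ adds a constant to each squared distance, and we call it a *weighted* Vnet. Its cells form a power diagram [14].

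## III. Problem Formulation

Let $P$ be a probability measure on $Z=X\times Y$, with marginal $P_X$. The training set $D_m$ consists of $m$ independent samples $z_t=(x_t,y_t)$ from $P$. The risk and empirical risk of a rule $v$ are

$$R[v]=P\{(x,y):v(x)\ne y\},\qquad \hat R_m[v]=\frac1m\,\bigl|\{t\le m:v(x_t)\ne y_t\}\bigr|.$$

Let $v^*$ be a Bayes rule, that is, a minimizer of $R$ among all measurable rules. Let $v_{K,m}$ be *any* minimizer of $\hat R_m$ over $\mathcal V_K$. As usual, a rule or set chosen from the data is assumed to be jointly measurable in the data and the test point.

*Definition III.1 ([1]):* A *grid* with $K$ cells is the partition formed by $n_r$ hyperplanes perpendicular to the $r$th axis, $r=1,\dots,d$, where $\prod_r(n_r+1)=K$. Each hyperplane is given to one of its two sides. The grid is *admissible* if every cell has probability at most $1/K$, not counting one point of mass greater than $1/K$ if the cell has any. A cell is *pure* if $v^*$ is $P_X$-almost everywhere constant on it. The *coarse index* $\Lambda(K)$ is the least number of impure cells in an admissible grid, or $\infty$ if there is no such grid. □

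The main theorem of [1] states that, for $0<\delta<1$, with probability at least $1-\delta$,

$$|R[v_{K,m}]-R[v^*]|\le\frac{\Lambda(K)}K+O\!\left(\left[\frac{K\ln N+dK^2\ln K\,\ln(Km)+\ln(1/\delta)}{m}\right]^{1/2}\right). \tag{3}$$

*Remark III.1:* The proof of [1, Theorem IV.1] takes the following for granted.

> **(G)** A grid attaining $\Lambda(K)$ is the Voronoi partition of $K$ centers.

This holds when that grid divides a box $X$ into congruent cells, such as equal hypercubes. For unevenly spaced hyperplanes it can fail, and then (3) itself can be false (Proposition VI.1). We therefore state (G) as a hypothesis. It plays no part in the estimation bound, and Theorem VI.2 gives two forms of the result that do not need it.

## IV. Bound on Generalization Error

We fix one good rule $u$ and show that the trained network is not much worse than $u$. Put

$$\nu=\min\{N,2m+1\},\qquad M_K=\nu^K\bigl(1+2mK(K-1)\bigr)^{K(d+1)},$$

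$$\varepsilon_K=4\sqrt{\frac{\ln(2M_K/\delta)}m}+\frac2m .$$

### A. Bound on Approximation Error

This step is essentially the one in [1].

*Lemma IV.1:* On a grid attaining $\Lambda(K)$ there is a rule $u$, constant on each cell, with $R[u]\le R[v^*]+\Lambda(K)/K$.

*Proof:* Give each cell the value that $v^*$ takes there with the largest probability. In a pure cell the set $\{u\ne v^*\}$ is null. In any other cell it has probability at most $1/K$: either the whole cell has probability at most $1/K$, or the value of $v^*$ at the uncounted point already achieves this bound. Hence $R[u]-R[v^*]\le P_X\{u\ne v^*\}\le\Lambda(K)/K$. ∎

### B. Bound on Estimation Error

*Lemma IV.2:* For any list of $n\le2m$ samples, the error pattern $\{t:v(x_t)\ne y_t\}$ takes at most $M_K$ values as $v$ ranges over $\mathcal W_K$.

*Proof:* Collect the coefficients of the scores in a vector $\theta\in\mathbb R^p$, where $p=K(d+1)$, and let $i_t$ be the cell of $x_t$. A large positive multiple of $\theta$ satisfies the linear inequalities

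$$s_j(x_t)-s_{i_t}(x_t)\ \ge\ \begin{cases}1,&j<i_t,\\0,&j>i_t,\end{cases}\qquad t=1,\dots,n. \tag{4}$$

Conversely, every solution of (4) puts each $x_t$ in cell $i_t$.

Let $\theta_0$ be the solution of least Euclidean norm. The inequalities that are tight at $\theta_0$, read as equations, define an affine subspace $H$ of $\mathbb R^p$, and at most $p$ of them suffice to define it. All points of $H$ near $\theta_0$ satisfy (4). Thus $\theta_0$ minimizes the norm locally on $H$, so it is the orthogonal projection of the origin onto $H$.

Each equation is named by its triple $(t,i_t,j)$. Hence at most $p$ of the $nK(K-1)$ possible triples determine $H$, then $\theta_0$, and then the assignment $(i_1,\dots,i_n)$. There are therefore at most $(1+nK(K-1))^p$ assignments. Finally, each cell has at most $\nu$ distinguishable labels, since all labels absent from the list produce the same errors. ∎

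The next lemma is the core of the proof. We write $\hat P_m(A)$ for the fraction of training samples that lie in $A$.

*Lemma IV.3:* Let $A=A(D_m)\subseteq Z$ be chosen from the training set. Suppose that, on any fixed list of $n\le 2m$ samples, the possible choices of $A$ give at most $M$ index sets $\{t:z_t\in A\}$. Then for every integer $1\le k\le m$,

$$E\left[\left(\frac{P(A)}{\hat P_m(A)+k/m}\right)^k\right]\le M. \tag{5}$$

Consequently, if $L=\ln(2M/\delta)$, then with probability at least $1-\delta/2$,

$$P(A)\le\hat P_m(A)+2\sqrt{L/m}+1/m. \tag{6}$$

*Proof:* Draw $n=m+k$ independent samples. For each $k$-element set $J\subseteq\{1,\dots,n\}$, let $A_J$ be the set chosen from the $m$ samples outside $J$, taken in order, and let $T_J=\{t\le n:z_t\in A_J\}$. Put

$$W_J=\begin{cases}(n/|T_J|)^k,&J\subseteq T_J,\\0,&\text{otherwise.}\end{cases}$$

Fix the samples and group the sets $J$ by the value $T$ of $T_J$. There are at most $M$ groups. The fraction of all $k$-element sets that lie inside $T$ is

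$$\binom{|T|}k\Big/\binom nk\le\left(\frac{|T|}n\right)^k,$$

so each group contributes at most $1$ to the average of $W_J$ over all $J$. This average is therefore at most $M$. Since all the $W_J$ have the same distribution, $E[W_J]\le M$ for each $J$.

Now take $J=\{m+1,\dots,n\}$, so that $A_J=A$. Given $D_m$, the event $J\subseteq T_J$ has probability $P(A)^k$. On this event,

$$\frac{|T_J|}n=\frac{m\hat P_m(A)+k}{m+k}\le\hat P_m(A)+\frac km .$$

Hence the left side of (5) is at most $E[W_J]$, which proves (5).

For (6) we may assume $L\le m$, as otherwise its right side exceeds $1$. Take $k=\lceil\sqrt{mL}\,\rceil\le m$. By Markov's inequality, the ratio in (5) exceeds $e^{L/k}$ with probability at most $Me^{-L}=\delta/2$. Outside this event,

$$P(A)-\frac Lk\le P(A)\left(1-\frac Lk\right)\le P(A)\,e^{-L/k}\le\hat P_m(A)+\frac km .$$

Since $L/k+k/m\le2\sqrt{L/m}+1/m$, this gives (6). ∎

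*Theorem IV.4:* Let $\hat v$ minimize $\hat R_m$ over a class $\mathcal V\subseteq\mathcal W_K$, and fix $u\in\mathcal V$. With probability at least $1-\delta$,

$$R[\hat v]\le R[u]+\varepsilon_K .$$

*Proof:* Apply (6) twice with $M=M_K$: to the set $\{(x,y):\hat v(x)\ne y\}$, as Lemma IV.2 permits, and to the fixed set $\{(x,y):u(x)=y\}$. With probability at least $1-\delta$ both conclusions hold, and then

$$R[\hat v]\le\hat R_m[\hat v]+\frac{\varepsilon_K}2\le\hat R_m[u]+\frac{\varepsilon_K}2\le R[u]+\varepsilon_K. \qquad∎$$

### C. The Main Theorem

*Theorem IV.5:* Assume (G). With probability at least $1-\delta$,

$$0\le R[v_{K,m}]-R[v^*]\le\frac{\Lambda(K)}K+\varepsilon_K. \tag{7}$$

In particular, (3) holds with an absolute implied constant.

*Proof:* By (G), the rule $u$ of Lemma IV.1 belongs to $\mathcal V_K$, so Theorem IV.4 gives the upper bound. The lower bound holds because $v^*$ is a Bayes rule.

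To compare with (3), let $K\ge2$. Then $1+2mK(K-1)\le(Km)^3$, $d+1\le2d$, and $\ln(2M_K/\delta)\ge1$, so

$$\varepsilon_K\le6\left[\frac{K\ln\nu+6dK\ln(Km)+\ln(2/\delta)}m\right]^{1/2}. \tag{8}$$

For $K=1$ the same bound holds without the middle term. As $2\le\nu\le N$, (3) follows. ∎

## V. Implications of the Theorem

In this section $d$, $N$, and $\delta$ are fixed.

### A. Convergence to the Bayes Risk

Suppose that $\Lambda(K)/K\to0$. The bound (7) tends to zero whenever $K\to\infty$ and $K\ln m/m\to0$. Thus $K$ may grow like $m^r$ for any $0<r<1$, whereas (3) requires $r<1/2$.

### B. Growth Rate of $K$

Suppose that $\Lambda(K)/K=O(K^{-\alpha})$ with $\alpha>0$. Taking $K$ of order $(m/\ln m)^{1/(2\alpha+1)}$ gives excess risk $O\bigl((\ln m/m)^{\alpha/(2\alpha+1)}\bigr)$.

If centers may be placed anywhere in $\mathbb R^d$, both conclusions hold for ordinary Vnets without (G). It suffices to apply Theorem VI.2(b) to a grid with $\lfloor K/2^d\rfloor$ cells.

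## VI. Bound for Arbitrary Grids

It is known that a partition into convex polyhedra need not be a Voronoi partition [15]. We first show that this obstructs the statement (3), and not only its proof.

*Proposition VI.1:* Let $X=\mathbb R$, $N=2$, and $K\ge5$. There is an absolutely continuous problem with $\Lambda(K)=0$ and $R[v^*]=0$ in which every $v\in\mathcal V_K$ has $R[v]\ge1/(10K)$. Hence, without (G), (3) fails for large $m$.

*Proof:* Cut $(-1,K+3]$ at the $K-1$ points $0,1,6,7,\dots,K+2$. Spread mass $1/K$ uniformly over each of the $K$ pieces, and label the pieces alternately, without noise. Then $R[v^*]=0$. These cuts form an admissible grid with pure cells, so $\Lambda(K)=0$.

Around each cut $\tau$ take the window $(\tau-\frac12,\tau+\frac12)$. The windows are disjoint, and the density on them is at least $1/(5K)$. A rule that is constant on some window therefore has risk at least $1/(10K)$.

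A Vnet with smaller risk must have a cell boundary in each of the $K-1$ windows. Its centers are then distinct, say $c_1<\dots<c_K$, and $b_i=(c_i+c_{i+1})/2$ lies in the $i$th window. This gives the contradiction

$$4<b_3-b_2=\frac{c_4-c_2}2<\frac{c_5-c_1}2=(b_2-b_1)+(b_4-b_3)<4. \qquad∎$$

Either of two standard constructions removes the obstruction.

*Theorem VI.2:* The following hold without (G), each with probability at least $1-\delta$.

(a) A minimizer $\hat v$ of $\hat R_m$ over $\mathcal W_K$ satisfies $R[\hat v]-R[v^*]\le\Lambda(K)/K+\varepsilon_K$.

(b) Suppose that centers may be placed anywhere in $\mathbb R^d$, and let $K'\ge\min\{2^dK,K^2\}$. A minimizer $\hat v$ of $\hat R_m$ over $\mathcal V_{K'}$ satisfies $R[\hat v]-R[v^*]\le\Lambda(K)/K+\varepsilon_{K'}$.

In (a), and in (b) with $K'\le K^2$, the bound is at most the right side of (3).

*Proof:* By Lemma IV.1 and Theorem IV.4, it suffices to show that every labeling of a grid belongs to the class in question. Consider first one axis, with cuts $\tau_1<\dots<\tau_n$.

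For (a), use the scores $s_j(x)=\sum_{h\le j}(\tau_h-x)$, $0\le j\le n$. Since $s_j-s_{j-1}=\tau_j-x$, these are minimal on the $n+1$ successive intervals.

For (b), use the $2n$ centers $\tau_h\pm\eta$, where $2\eta>0$ is less than every gap between cuts. Use a single center if $n=0$. Every cut is then a boundary between Voronoi cells, so these cells refine the intervals.

In both cases, renumber the cells so that the one meant to contain a cut precedes its neighbor across that cut. This is possible because the cells form a path, and it makes (2) resolve ties as the grid requires.

In $d$ dimensions, take all sums of one score from each axis, in lexicographic order. Minimization and tie-breaking then act separately on each coordinate. In (a) this gives the grid itself. In (b) it gives a refinement by the Voronoi cells of

$$\prod_r\max\{1,2n_r\}\le\min\{2^dK,K^2\}$$

centers, which we may repeat to reach $K'$.

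The last assertion follows from (8). Indeed, since $\nu\le2m+1$, for $K\ge 2$ and $K'\le K^2$ we have $m\varepsilon_{K'}^2=O\bigl(dK^2\ln(Km)+\ln(1/\delta)\bigr)$. For $K=1$ we have $K'=K$. ∎

## VII. Discussion

The table lists what must be proved on the route of [2], with the VC inequality written out, and on the present one.

| Task | Route of [2] | This paper |
|---|---|---|
| Count the patterns | Count for half-spaces, then a product over bisectors | One least-norm solution |
| Pass from the risk to a finite sample | Symmetrization inequality | The identity $\Pr(k\text{ new samples lie in }A\mid D_m)=P(A)^k$ |
| Control one pattern | Random signs and Hoeffding's inequality | $\binom{s}{k}/\binom nk\le(s/n)^k$ |

Extra samples and exchangeability are still used. The saving comes from asking only whether *all* the extra samples are errors. That event has an exact probability both before and after the samples are mixed, so there is no tail to estimate. The same lemma also handles the fixed rule $u$.

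We have not optimized the constants, and the method does not remove the factor $\ln m$ from (8).

## VIII. Summary

We have derived the generalization bound for Voronoi networks from a least-norm argument, a count of subsets, and Markov's inequality. The estimation bound is unconditional and has $dK\ln(Km)$ in place of $dK^2\ln K\ln(Km)$. The full bound holds under the grid premise used in [1] and can fail without it. For arbitrary grids it holds with $K$ weighted centers, or with $\min\{2^dK,K^2\}$ ordinary centers in $\mathbb R^d$.
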